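# Multiple Module Design with a Fixed Number of Modules - Global Guarantees on Over-Supply

Claude

*Autonomous unpublished manuscript*

**Abstract**

The continuous Multiple Modular Design (MMD) problem asks for $p$ standard modules that meet a demand matrix with the least over-supply. Existing descent methods reach a KKT point, whose over-supply can exceed the optimum by an unbounded factor. For every fixed $p$ and $\varepsilon>0$, we give a deterministic polynomial-time algorithm with two global guarantees, both up to an arbitrarily small additive tolerance. With one extra module, its over-supply is at most $(1+\varepsilon)(4p+1)$ times the optimum for $p$ modules. With no extra module, if the optimal over-supply is a fraction $\eta\le1$ of total demand, it attains the fraction $O(\sqrt\eta+p\eta)$. Unless P = NP, the order $\sqrt\eta$ is best possible for every fixed $p\ge4$, and no constant factor is possible without an extra module for any fixed $p\ge2$.

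## 1. Introduction

A builder of machine tools who works from a few standard modules usually has to ship some functions that nobody ordered. Suppose three customers ask for $(2,1)$, $(1,2)$ and $(3,3)$ spindles and motors. With the single module $(1,1)$, the builder ships 14 parts against a demand of 12. With the two modules $(2,1)$ and $(1,2)$, nothing is wasted. The 12 parts must be paid for under any design, so the quality of a design is measured by its *over-supply*. The question in this paper is how close to the least over-supply an efficient algorithm can come.

Evans posed the problem for one module [7] and then for several [8]. Charnes and Kirby [5] transformed the one-module problem into a convex program. For several modules the problem is not convex. The decomposition method of Silverman [16] and the partition heuristic of Shaftel and Thompson [15] give no global guarantee for it.

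Zhu, Birge and Zhang [20], whose paper is our starting point, developed an Extended Simplex-like Method. Under a nondegeneracy condition it lowers the objective at each step until it meets a KKT point. They bound neither the number of steps nor the distance from the optimum. Leplat, Nesterov, Gillis and Glineur [10] study the same model as *nonnegative matrix over-approximation*, and prove an $O(1/t)$ rate for a measure of stationarity after $t$ iterations. Stationarity alone, however, allows positive over-supply when the optimum is zero (Section 6).

The optimum is zero exactly when the demand matrix has nonnegative rank at most $p$. Deciding this is NP-hard when $p$ is part of the input (Vavasis [18]) and polynomial when $p$ is fixed (Arora, Ge, Kannan and Moitra [1]; Moitra [12]). If demand need not be met, finding the best nonnegative factorization is NP-hard at rank one for $\ell_1$ error [14] and at rank two for squared error [17]. None of these results yields a design that meets demand with provably small over-supply when the optimum is positive.

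In this paper we obtain such designs in polynomial time for fixed $p$, with no assumption on the demand matrix (Theorem 1). The algorithm first fits the demand while allowing shortages. The shortage is then bounded by an unknown matrix of rank at most $2p$, so one cheap module can cover it. Merging this module into another restores the number of modules, at the price of a square root. We then prove that the square root is unavoidable for $p\ge4$ unless P = NP (Theorem 2). For $p=2,3$ we prove the weaker lower bound $\eta^{2/3}$.

The fitting step adapts a known technique, in which a small sketch of the unknown factors is guessed and a polynomial system in few variables is solved. See Razenshteyn, Song and Woodruff [13], and the related methods in [1, 2, 4, 12]. The sketch we use is the coreset of Woodruff and Yasuda [19].

## 2. Problem Formulation

We use the following notation.

$R=(r_{ij})$ = the nonnegative $m\times n$ demand matrix, with unit costs and numbers of customers absorbed as in [20];

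$X$ = the matrix of module contents, with rows $x_i$;

$Y$ = the matrix of module usage, with columns $y_j$;

$\|A\|$ = the sum of the absolute values of the entries of a matrix or vector $A$;

$e_k$ = the $k$th unit vector;

$L$ = the binary length of the input.

A *$q$-design* is a pair of nonnegative matrices $X$ ($m\times q$) and $Y$ ($q\times n$) with $XY\ge R$. Its *over-supply* is $\|XY-R\|=\|XY\|-\|R\|$. We identify module $k$ with the product of column $k$ of $X$ and row $k$ of $Y$. Its *cost* is the sum of the entries of this product. The standard MMD problem is

$$\text{(TP)}\qquad f_p=\min\{\|XY\| : (X,Y)\text{ is a $p$-design}\},\qquad \omega_p=f_p-\|R\|.$$

We also need the problem in which shortages are allowed:

$$\text{(FP)}\qquad \phi_p=\min\{\|XY-R\| : X\in\mathbb R_+^{m\times p},\ Y\in\mathbb R_+^{p\times n}\}.$$

Clearly $\phi_p\le\omega_p$. A module can be *balanced*, without changing $XY$, so that its column of $X$ and its row of $Y$ have equal sums. Balanced factors of bounded cost are bounded, so both minima are attained.

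Our algorithm returns rational numbers. It therefore takes a rational tolerance $\zeta>0$, written in binary, as part of its input.

## 3. Structural Analysis

This section shows how to cover a shortage with one module and how to merge two modules. The first lemma is an application of Auerbach's classical choice of basis.

**Lemma 1** *If a real matrix $D$ has rank $r$, there are vectors $u,v\ge0$ with $|D_{ij}|\le u_iv_j$ for all $i,j$ and $\|u\|\,\|v\|\le r\|D\|$.*

*Proof:* Assume $r\ge1$ and fix coordinates on the row space of $D$. Among vectors $b_1,\dots,b_r$ of that space with $\|b_k\|\le1$, choose those whose determinant is largest in absolute value. They form a basis. Write row $i$ of $D$ as $d_i=\sum_kc_{ik}b_k$. If $d_i\ne0$, replacing $b_k$ by $d_i/\|d_i\|$ multiplies the determinant by $c_{ik}/\|d_i\|$. Hence $|c_{ik}|\le\|d_i\|$. Take $u_i=\|d_i\|$ and $v_j=\sum_k|b_{kj}|$. ◇

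The one-module problem is known to be convex [5, 10]. We record a linear programming version to settle its bit complexity.

**Lemma 2** *Fix a rational $\varepsilon>0$. Given a rational $m\times n$ matrix $Z\ge0$, one can find in polynomial time rational $u,v\ge0$ with $uv^T\ge Z$ and with $\|u\|\,\|v\|$ at most $1+\varepsilon$ times its least possible value.*

*Proof:* Assume $Z\ne0$ and put $U=n\|Z\|$. The choice $v_j=1/n$, $u_i=n\max_jz_{ij}$ shows that the least value is at most $U$. Minimize $\sum_iu_i$ subject to

$$v\ge0,\qquad\sum_jv_j\le1,\qquad\max_jz_{ij}\le u_i\le U,\qquad\frac{u_i}{t}+\frac{t\,v_j}{z_{ij}}\ge2.$$

The last constraint is imposed for each $z_{ij}>0$ and each $t=z_{ij}(1+\varepsilon)^k\le(1+\varepsilon)U$, $k=0,1,\dots$. This linear program has polynomial size. An optimal module, scaled so that $\|v\|=1$, is feasible by the arithmetic-geometric mean inequality.

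Conversely, let $(u,v)$ be feasible and $z_{ij}>0$. Some listed $t$ lies in $[u_i,(1+\varepsilon)u_i]$, and its constraint gives $tv_j\ge z_{ij}$. So $(1+\varepsilon)uv^T\ge Z$. Return $((1+\varepsilon)u,v)$ for an optimal solution $(u,v)$. ◇

**Lemma 3** *The sum of two modules of costs $c_1,c_2$ is bounded above by one module of cost $c_1+c_2+2\sqrt{c_1c_2}$. For rational data and fixed $\varepsilon>0$, such a bound by a rational module of cost at most $c_1+c_2+2(1+\varepsilon)\sqrt{c_1c_2}$ can be found in polynomial time.*

*Proof:* A module of cost zero can be dropped. Otherwise let the modules be $xy^T$ and $uv^T$. For $t>0$,

$$(x+tu)(y+v/t)^T\ge xy^T+uv^T.$$

The added cost is $t\|u\|\,\|y\|+\|x\|\,\|v\|/t$, whose minimum is $2\sqrt{c_1c_2}$. For the second statement, take a rational $t$ within a factor $1+\varepsilon$ of the minimizer. ◇

## 4. Algorithm

We first solve (FP) almost optimally. Two published results are needed.

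**Fact 1** ([19], Theorem 1.4, for the $\ell_1$ norm) *For every $p\ge1$ and $0<\varepsilon<1$ there is an integer $s=O(p\,\varepsilon^{-2}\log^3(2p/\varepsilon))$ with the following property. For all $A\in\mathbb R^{n\times p}$ and $B\in\mathbb R^{n\times m}$, there is a nonnegative diagonal matrix $S$ with at most $s$ nonzero entries such that, for all $Z\in\mathbb R^{p\times m}$,*

$$(1-\varepsilon)\|AZ-B\|\le\|S(AZ-B)\|\le(1+\varepsilon)\|AZ-B\|.$$

**Fact 2** ([3], Chapter 13) *Given rational polynomials of bounded degree in a fixed number of real variables, one can list in polynomial time all sign vectors that they attain, with a point attaining each. The coordinates of each point are given as rational functions of one real algebraic number, with all degrees bounded and all coefficients of polynomial length.*

**Definition 1** *Fix lists of columns $j_1,\dots,j_s$ and rows $i_1,\dots,i_s$, with repetitions allowed. A parameter $\theta\in\mathbb R^{2s(p+1)}$ consists of vectors $g_l,h_l\in\mathbb R^p$ and scalars $\lambda_l,\mu_l$ for $l=1,\dots,s$. The sample-restricted problems of row $i$ and column $j$ are*

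$$\min_{x\in\mathbb R^p_+}\ \sum_l|g_l\cdot x-\lambda_lr_{ij_l}|,\qquad\min_{y\in\mathbb R^p_+}\ \sum_l|h_l\cdot y-\mu_lr_{i_lj}|.\tag{4.1}$$

A *basis* of the row problem is a nonsingular system of $p$ of the equations $g_l\cdot x=\lambda_lr_{ij_l}$ and $e_k\cdot x=0$. These hyperplanes cut the orthant into pointed polyhedra. On each of them the objective is affine and nonnegative, so some basis gives an optimal solution. Let row $i$ of $X(\theta)$ be the solution given by the first such basis in a fixed order. Define the columns of $Y(\theta)$ in the same way.

**Lemma 4** *Fix $p$ and $\varepsilon>0$. Given rational $R\ge0$ and $\zeta>0$, one can find in deterministic polynomial time rational $X,Y\ge0$ of inner dimension $p$ with $\|XY-R\|\le(1+\varepsilon)\phi_p+\zeta$.*

*Proof:* Choose $\varepsilon'\in(0,1)$ so that $\kappa=(1+\varepsilon')/(1-\varepsilon')$ satisfies $\kappa^2\le1+\varepsilon$. Take $s$ from Fact 1 for $\varepsilon'$, and put $E(\theta)=\|X(\theta)Y(\theta)-R\|$.

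**Claim 1** *Some lists and some $\theta$ give $E(\theta)\le(1+\varepsilon)\phi_p$.*

Let $(X^*,Y^*)$ solve (FP). Fact 1 with $A=Y^{*T}$ and $B=R^T$ gives columns $j_l$ and weights $\lambda_l\ge0$. Put $g_l=\lambda_ly^*_{j_l}$. These data determine $\tilde X=X(\theta)$, which minimizes $\|S(XY^*-R)^T\|$ over $X\ge0$. Comparing it with $X^*$ gives $\|\tilde XY^*-R\|\le\kappa\phi_p$.

Now apply Fact 1 with $A=\tilde X$ and $B=R$. This gives rows $i_l$ and weights $\mu_l\ge0$. Put $h_l=\mu_l\tilde x_{i_l}$. The same comparison gives $\|\tilde XY(\theta)-R\|\le\kappa\|\tilde XY^*-R\|\le\kappa^2\phi_p$. This proves Claim 1.

**Claim 2** *Given the lists and a rational $t$, one can decide in polynomial time whether some $\theta$ has $E(\theta)\le t$, and find one if so.*

There is a constant number of possible bases. By Cramer's rule, each basic solution is a rational function of $\theta$ of bounded degree. Its denominator is the determinant of the basis, which does not depend on $i$ or $j$. Collect these determinants, together with the numerators, over products of determinants, of the following functions:

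- the coordinates and the $s$ residuals in (4.1) of every basic solution;
- for each problem in (4.1), each two of its bases and each two vectors in $\{-1,1\}^s$, the difference between the two signed sums of residuals;
- $x\cdot y-r_{ij}$, for each basic solution $x$ of row $i$ and $y$ of column $j$.

This gives $O(mn)$ polynomials of bounded degree. Their signs determine which bases are nonsingular, feasible and optimal. They therefore determine the chosen bases and the signs of all entries of $X(\theta)Y(\theta)-R$.

On the set where one sign vector is attained, we thus have $E=P/Q$. Here $Q>0$ is the product of the squares of the nonvanishing determinants, and $P$ is a polynomial that we can compute. Both have bounded degree, because there is only a constant number of determinants. List the sign vectors by Fact 2. For each of them, add $P-tQ$ to the family and apply Fact 2 again. This proves Claim 2.

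There are $(mn)^s$ pairs of lists, and $E(0)=\|R\|$. Bisection on $t\in[0,\|R\|]$ therefore finds lists and a point $\theta$ with $E(\theta)\le(1+\varepsilon)\phi_p+\zeta/2$. The entries of $X(\theta)$ and $Y(\theta)$ are algebraic numbers of bounded degree and polynomial length, so their magnitudes are at most $2^{\mathrm{poly}(L)}$. Approximating them by nonnegative rationals with polynomially many bits changes the error by at most $\zeta/2$. ◇

We call the algorithm the *Fit-and-Cover Method*. Its steps are as follows.

(0) Initialization. Put $\varepsilon_0=\varepsilon/7$, $K=4mn\|R\|+1$ and $\zeta_0=\min\{1,\ \zeta^2/((8p+10)^2K)\}$.

(1) Fit. Compute $F=XY$ by Lemma 4, with parameters $\varepsilon_0$ and $\zeta_0$.

(2) Cover. Apply Lemma 2, with $\varepsilon_0$, to the shortage $z_{ij}=\max\{r_{ij}-F_{ij},0\}$. Add the resulting module to those of $F$, and output this $(p+1)$-design.

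(3) Merge. Combine the new module with the cheapest module of $F$ by Lemma 3, with $\varepsilon_0$. Output this $p$-design.

**Theorem 1** *Fix $p\ge1$ and a rational $\varepsilon\in(0,1]$. For all rational $R\ge0$ and $\zeta>0$, the Fit-and-Cover Method runs in deterministic polynomial time and returns*

*(a) a rational $(p+1)$-design with over-supply at most $(1+\varepsilon)(4p+1)\,\omega_p+\zeta$;*

*(b) a rational $p$-design with over-supply at most $(1+\varepsilon)\big(4\sqrt{\omega_pf_p}+(4p+1)\,\omega_p\big)+\zeta$.*

*Proof:* Feasibility and the running time follow from Lemmas 2-4. Put $\omega'=(1+\varepsilon_0)\omega_p+\zeta_0$. Since $\phi_p\le\omega_p$, we have $\|F-R\|\le\omega'$.

Let $M$ be the product of the factors of an optimal $p$-design, and put $D=M-F$. Then $D$ has rank at most $2p$, and $\|D\|\le\|M-R\|+\|R-F\|\le2\omega'$. Because $R\le M$, the shortage satisfies $z_{ij}\le|D_{ij}|$. By Lemmas 1 and 2, the module found in Step (2) has cost

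$$c_2\le(1+\varepsilon_0)\,4p\,\omega'.$$

The over-supply after Step (2) is therefore

$$\|F\|-\|R\|+c_2\le(1+\varepsilon_0)(4p+1)\,\omega'.\tag{4.2}$$

The cheapest module of $F$ has cost $c_1\le(\|R\|+\omega')/p$. Step (3) adds at most

$$2(1+\varepsilon_0)\sqrt{c_1c_2}\le4(1+\varepsilon_0)^{3/2}\sqrt{\omega'(\|R\|+\omega')}.\tag{4.3}$$

A constant matrix shows that $f_p\le mn\|R\|$, and hence

$$\omega'(\|R\|+\omega')\le(1+\varepsilon_0)^2\omega_pf_p+K\zeta_0.$$

Finally, $(1+\varepsilon_0)^3\le1+\varepsilon$, and the terms containing $\zeta_0$ contribute at most $2(4p+1)\zeta_0+8\sqrt{K\zeta_0}\le\zeta$ to the sum of (4.2) and (4.3). Both statements follow. ◇

In particular, if $\omega_p\le\eta\|R\|$ with $\eta\le1$, the $p$-design has over-supply $O(\sqrt\eta+p\eta)\|R\|+\zeta$. Any feasible descent method can be run afterwards without losing these guarantees.

## 5. Limits of Approximation

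We now show that the extra module in (a) and the square root in (b) are needed.

**Theorem 2** *Fix $p\ge2$. Let $\alpha=1/2$ if $p\ge4$, and $\alpha=2/3$ if $p\in\{2,3\}$.*

*(a) There are $c,\eta_0>0$, depending only on $p$, such that for every fixed $\eta\in(0,\eta_0]$ it is NP-hard to distinguish $\omega_p\le\eta\|R\|$ from $\omega_p\ge c\,\eta^\alpha\|R\|$.*

*(b) For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $\omega_p$ within the factor $2^{L^{1-\varepsilon}}$.*

The proof uses two lemmas and the following form of the PCP theorem.

**Fact 3** (Feige [9]) *There is $\gamma_0>0$ such that, among formulas with exactly three literals per clause and each variable in exactly five clauses, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a fraction $\gamma_0$ of the clauses.*

Call formulas of the second kind *far*. Put $\gamma=\gamma_0/20$ and $\xi=1/20$.

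**Lemma 5** *From such a formula one can build in polynomial time a set $V$ of $N$ indices and a matrix $W$ with rows and columns indexed by $V\cup\{+,-\}$. Its entries lie in $\{\pm1,\pm\frac14\}$, with $W_{++}=W_{--}=1$ and $W_{+-}=W_{-+}=-1$, and the following hold.*

*(i) If the formula is satisfiable, there are $u_i,v_i\in[-1,1]$ with $u_\pm=v_\pm=\pm1$ and $u_iv_j\ge W_{ij}$ for all $i,j$.*

*(ii) If the formula is far and fewer than $\gamma N$ indices of $V$ are removed, there are no real $u_i,v_i$ such that $u_\pm,v_\pm$ are within $\xi$ of $\pm1$ and $u_iv_j\ge W_{ij}-\xi$ for all remaining $i,j$.*

*Proof:* Call $+$ and $-$ the *anchors*. The *sign indices* are the anchors, the variables, and one new index for each clause. An assignment gives each sign index $a$ a value $s_a\in\{-1,1\}$, with $s_\pm=\pm1$.

The $k$th literal of a clause states that $s_{h_k}=s_{o_k}$, for a variable $h_k$ and an anchor $o_k$. If $t$ is the new index of the clause, replace the clause by two *tests*:

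$$(s_{h_1}=s_t\ \text{ or }\ s_{h_2}=s_{o_2}),\qquad(s_t=s_{o_1}\ \text{ or }\ s_{h_3}=s_{o_3}).$$

If both tests hold and the last two literals are false, the first literal is true. Conversely, a true clause passes both tests with $s_t=s_{o_1}$ if its first or second literal is true, and with $s_t=s_{h_1}$ otherwise.

Let $V$ consist of the tests and the sign indices other than the anchors. With $\ell$ clauses, $N=3\ell/5+3\ell\le4\ell$. Put $W_{aa}=1$ for each sign index. For a test $g$ of the form "$s_a=s_b$ or $s_c=s_d$", put

$$W_{gg}=\tfrac14,\qquad W_{ga}=W_{gb}=W_{cg}=W_{dg}=-\tfrac14.$$

All other entries are $-1$.

(i) Take an assignment that passes every test, and put $u_a=v_a=s_a$. For a test $g$ as above, put $(u_g,v_g)=(s_a,s_a/4)$ if $s_a=s_b$, and $(u_g,v_g)=(s_c/4,s_c)$ otherwise. All the inequalities hold.

(ii) Suppose such numbers exist. The inequalities involving the anchors give $|u_i|,|v_i|\le(1+\xi)/(1-\xi)$ for each remaining $i$. For a remaining sign index $a$ we have $u_av_a\ge1-\xi$. So $u_a$ and $v_a$ have a common sign $s_a$, and their absolute values are at least $(1-\xi)^2/(1+\xi)>0.85$. Give the removed sign indices arbitrary values.

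Suppose a test $g$ fails, although it and its four sign indices remain. One of $v_a,v_b$ is positive and the other negative, so $|u_g|\le0.3/0.85<0.36$. Likewise $|v_g|<0.36$. Then $u_gv_g<0.13<W_{gg}-\xi$, a contradiction.

Every falsified clause therefore involves a removed index. Each index of $V$ is involved in at most five clauses. So fewer than $5\gamma N\le\gamma_0\ell$ clauses are falsified, and the formula is not far. ◇

For $p\ge4$ we need a demand pattern that occupies all $p$ modules but leaves one direction in $\mathbb R^p$ undetermined. Let

$$C=\begin{bmatrix}1&0&1&0\\1&0&0&1\\0&1&1&0\\0&1&0&1\end{bmatrix}\oplus I_{p-4},\qquad z=(1,1,-1,-1,0,\dots,0).$$

The kernel of $C$ is spanned by $z$. The $4\times4$ block is the standard example of a matrix whose nonnegative rank exceeds its rank [6]. A *monomial* matrix is a permutation matrix times a positive diagonal matrix. Replacing $(X,Y)$ by $(X\Pi,\Pi^{-1}Y)$ with $\Pi$ monomial only reorders and rescales the factors of the modules.

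**Lemma 6** *Let $X_t,Y_t,X'_t,Y'_t$ be sequences of nonnegative $p\times p$ matrices with*

$$X_tY_t\to CC^T,\qquad X_tY'_t\to C,\qquad X'_tY_t\to C^T.$$

*Along a subsequence, there are monomial matrices $\Pi_t$ with $X_t\Pi_t\to C$ and $\Pi_t^{-1}Y_t\to C^T$.*

*Proof:* We begin with two statements about exact factorizations.

**Claim 3** *If $P\ge0$ and $CPC^T=CC^T$, then $P=I$.*

For $k\ne l$, there are rows $c,c'$ of $C$ with disjoint supports and $c_k=c'_l=1$. Then $cPc'^T=0$ forces $P_{kl}=0$. For each $k$, there are rows of $C$, possibly equal, whose supports meet exactly in $k$. They give $P_{kk}=1$.

**Claim 4** *If $X,Y\ge0$ are singular $p\times p$ matrices and $XY=CC^T$, then $X=C\Pi$ and $Y=\Pi^{-1}C^T$ with $\Pi$ monomial.*

Since $CC^T$ has rank $p-1$, the column space of $X$ equals that of $C$. Let $Cg$ be a nonnegative vector of this space. Add a multiple of $z$ to $g$ so that $\min\{g_1,g_2\}=0$. Then $g_3,\dots,g_p$ are entries of $Cg$, so $g\ge0$. Hence $X=CP_1$ with $P_1\ge0$, and similarly $Y=P_2C^T$ with $P_2\ge0$. By Claim 3, $P_1P_2=I$. A nonnegative matrix with a nonnegative inverse is monomial, which proves Claim 4.

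Now consider the sequences. The module costs of $(X_t,Y_t)$ are bounded above. For large $t$ they are also bounded away from zero. Otherwise we could delete a module whose cost tends to zero, balance the others, and pass to a limit. This would factor $CC^T$ with a zero column in $X$ and a zero row in $Y$, contrary to Claim 4.

Balance the modules, and apply the same scaling to $X'_t$ and $Y'_t$. Then $X_t$ and $Y_t$ are bounded. The column sums of $X_t$ and the row sums of $Y_t$ are bounded away from zero, so by nonnegativity $Y'_t$ and $X'_t$ are bounded too. Pass to limits $X,Y,X',Y'$.

If $X$ were nonsingular, then $XY=CC^T=XY'C^T$ would give $Y=Y'C^T$. Then $C(X'Y')C^T=CX'Y=CC^T$, so $X'Y'=I$ by Claim 3. This makes $C=XY'$ nonsingular, which is false. So $X$ is singular, and by transposition so is $Y$. Claim 4 finishes the proof. ◇

Claim 4 also shows that for $p=4$ the rank-three matrix $CC^T$ has no exact design with three modules. The reformulation of (TP) by ordinary rank in [20, Theorem 2] therefore fails in general, and we have not used it.

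*Proof of Theorem 2:* We give two constructions. Each has a rational parameter $\tau\in(0,1]$, positive weights $w_i$ and a square matrix $B\ge0$, and sets $r_{ij}=w_iw_jB_{ij}$. After dividing $x_i$ by $w_i$ and $y_j$ by $w_j$, a $p$-design is a family of nonnegative vectors in $\mathbb R^p$ with $A_{ij}:=x_i\cdot y_j\ge B_{ij}$. Its over-supply is

$$\sum_{i,j}w_iw_j(A_{ij}-B_{ij}).\tag{5.1}$$

In both constructions $1\le\|R\|=O(1)$. All constants below depend only on $p$.

**Construction I ($p\ge2$).** Use a set $H=\{1,\dots,p-1\}$ of indices of weight 1, the anchors with weight $\tau$, and the indices of $V$ with weight $\tau^2/N$. Put $B_{HH}=I$. For $i,j\notin H$, put

$$B_{iH}=e_1^T,\qquad B_{Hj}=e_1,\qquad B_{ij}=1+W_{ij}.$$

Suppose the formula is satisfiable. Take $u,v$ from Lemma 5(i), and put $u_1=v_1=0$. Two modules supply

$$1+u_iv_j=\tfrac12(1+u_i)(1+v_j)+\tfrac12(1-u_i)(1-v_j)$$

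on the indices $\{1,+,-\}\cup V$. Each other index of $H$ gets its own module. Over-supply occurs only where one index is in $V$ and neither is in $H$. Therefore $\omega_p\le2(4\tau^3+\tau^4)\le10\tau^3$.

Suppose the formula is far and (5.1) is at most $\sigma^2\tau^2$, where $0<\sigma<\gamma$ is a small constant. Then $A_{ij}-B_{ij}\le\sigma$ for $i,j\in H\cup\{+,-\}$. Remove each $i\in V$ for which $A_{ih}-B_{ih}$ or $A_{hi}-B_{hi}$ exceeds $\sigma$ for some $h\in H$. Each removed index contributes more than $\sigma\tau^2/N$ to (5.1), so at most $\sigma N$ are removed.

The block $A_{HH}=I+O(\sigma)$ is invertible and $A$ has rank at most $p$. The Schur complement of this block thus has rank at most one, and we write it as $uv^T$. For the remaining $i,j\notin H$,

$$u_iv_j=A_{ij}-A_{iH}A_{HH}^{-1}A_{Hj}=A_{ij}-1+O(\sigma)\ge W_{ij}-O(\sigma).$$

For two anchors, $u_iv_j=W_{ij}+O(\sigma)$. Scale so that $u_+=1$. Then $v_\pm=\pm1+O(\sigma)$ and $u_-=-1+O(\sigma)$. For small $\sigma$ this contradicts Lemma 5(ii). We have shown

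$$\omega_p\le10\tau^3\ \text{ if satisfiable},\qquad\omega_p=\Omega(\tau^2)\ \text{ if far}.\tag{5.2}$$

**Construction II ($p\ge4$).** There are three kinds of indices, and each index $i$ has a *nominal vector* $n_i\in\mathbb R^p$.

| Indices | Weight | Nominal vectors |
|---|---|---|
| a set $H$ of size $p$ | $1$ | the rows of $C$ |
| a set $G$ of size $p$ | $\tau$ | $2e_1,\dots,2e_p$ |
| the set $V$ | $\tau/N$ | $\bar n=\frac12(1,1,1,1,0,\dots,0)$ |

Identify the anchors $+$ and $-$ with the indices of $G$ whose vectors are $2e_1$ and $2e_3$. Call $(i,j)$ *active* if $i,j\in V\cup\{+,-\}$ and they are not both anchors. Put

$$B_{ij}=\begin{cases}n_i\cdot n_j&\text{if $i\in H$ or $j\in H$},\\1+W_{ij}&\text{if $(i,j)$ is active},\\0&\text{otherwise.}\end{cases}$$

Given numbers $u_i,v_i$ with $u_\pm=v_\pm=\pm1$, consider the vectors

$$x_i=y_i=n_i\quad(i\in H\cup G),\qquad x_i=\bar n+\tfrac12u_iz,\quad y_i=\bar n+\tfrac12v_iz\quad(i\in V).\tag{5.3}$$

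We have $\bar n\cdot\bar n=1$, $\bar n\cdot z=0$ and $z\cdot z=4$. Direct calculation gives $x_i\cdot y_j=1+u_iv_j$ for every active pair. Since $z$ is in the kernel of $C$, we also have $x_i\cdot y_j=B_{ij}$ whenever $i$ or $j$ is in $H$.

If the formula is satisfiable, Lemma 5(i) makes (5.3) a $p$-design. All its inner products are at most 4, and the indices outside $H$ have total weight $(p+1)\tau$. So $\omega_p\le4(p+1)^2\tau^2$.

For far formulas we claim that $\omega_p/\tau$ is bounded below by a positive constant. If not, there is a sequence of far formulas, values of $\tau$ and designs for which (5.1) is at most $\sigma^2\tau$, with $\sigma>0$ tending to zero. Below, $o(1)$ refers to this sequence and is uniform over indices. Write $X_H,X_G$ for the blocks of rows $x_i$, and $Y_H,Y_G$ for the blocks of columns $y_j$. By (5.1),

$$X_HY_H\to CC^T,\qquad X_HY_G\to2C,\qquad X_GY_H\to2C^T.$$

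By Lemma 6, we may pass to a subsequence and apply monomial changes so that $X_H\to C$ and $Y_H\to C^T$.

Remove each $i\in V$ for which $A_{ih}-B_{ih}$ or $A_{hi}-B_{hi}$ exceeds $\sigma$ for some $h\in H$. As before, at most $\sigma N$ indices are removed. Every remaining $i\in G\cup V$ satisfies $x_iY_H=n_iC^T+o(1)$. The row sums of $Y_H$ are eventually at least $1/2$ and $x_i\ge0$, so these $x_i$ are uniformly bounded. Hence $(x_i-n_i)C^T=o(1)$, which means

$$x_i=n_i+t_iz+o(1)$$

with bounded scalars $t_i$.

If $i\in G$, then $z$ has both a positive and a negative entry outside the support of $n_i$. So $x_i\ge0$ forces $t_i=o(1)$. If $i\in V$, put $u_i=2t_i$. Treat the columns in the same way to define $v_i$, and put $u_\pm=v_\pm=\pm1$.

Now (5.3) holds up to $o(1)$ for all remaining indices. Thus $u_iv_j\ge W_{ij}-o(1)$ for all remaining active pairs. For two anchors the inequality holds exactly. This contradicts Lemma 5(ii), and so

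$$\omega_p\le4(p+1)^2\tau^2\ \text{ if satisfiable},\qquad\omega_p=\Omega(\tau)\ \text{ if far}.\tag{5.4}$$

For (a), use (5.4) when $p\ge4$, with a rational $\tau$ such that $\eta/2\le4(p+1)^2\tau^2\le\eta$. When $p\in\{2,3\}$, use (5.2) with $\eta/2\le10\tau^3\le\eta$. Choose $\eta_0\le1$ small enough that the two cases are disjoint.

For (b), use (5.2) with $\tau=2^{-N^k}$, where $k$ is a fixed integer with $(k+2)(1-\varepsilon)<k$. Then $L=O(N^{k+2})$. The ratio between the two cases is $\Omega(2^{N^k})$, which exceeds $2^{L^{1-\varepsilon}}$ for large $N$. ◇

The last argument is unaffected by an additive tolerance $\zeta=\tau^3$. So for $p\ge2$, Theorem 1(a) cannot hold with $p$ modules unless P = NP.

## 6. Numerical Examples

We first show that the KKT conditions give no multiplicative bound. Let $R=I_p$ with $p\ge2$, so that $\omega_p=0$. Let every entry of $X$ be 1 and every entry of $Y$ be $1/p$. Then $XY$ is the all-ones matrix. Give the tight diagonal constraints the multiplier $\lambda_{ii}=p$, and all other constraints the multiplier zero. Then

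$$\sum_j(1-\lambda_{ij})y_{kj}=0,\qquad\sum_i(1-\lambda_{ij})x_{ik}=0.$$

This is a KKT point with over-supply $p^2-p$. Both designs of Theorem 1 have over-supply at most $\zeta$.

To illustrate Steps (2) and (3), take $p=1$ and

$$R=\begin{bmatrix}100&10\\10&2\end{bmatrix},\qquad F=\begin{bmatrix}10\\1\end{bmatrix}\begin{bmatrix}10&1\end{bmatrix}.$$

The fit costs 121 and is one unit short in the last entry. The extra module $e_2e_2^T$ costs 1 and gives an exact 2-design. Merging with $t=1$ gives the module $(10,2)^T(10,2)$, with over-supply $22=2\sqrt{121\cdot1}$. A small shortage can thus be cheap to cover separately and much more expensive to merge.

## 7. Conclusion

For fixed $p$, continuous MMD admits global guarantees in polynomial time. One extra module brings the over-supply within a factor of about $4p+1$ of the optimum for $p$ modules. Without it, an optimal fraction $\eta$ can be turned into $O(\sqrt\eta)$, and for $p\ge4$ this order is optimal unless P = NP.

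Several questions remain open. For $p=2,3$ we have only placed the best exponent between $1/2$ and $2/3$. Under the hypothesis of the Appendix, the best factor with one extra module lies between $p$ and $4p+1$. Finally, the degree of our running time grows with $p$ and $1/\varepsilon$, so Step (1) is not practical. Steps (2) and (3) can be applied to any fit, and (4.2) and (4.3) then hold with $\omega'=\max\{\omega_p,\|F-R\|\}$.

## 8. Appendix, Discussion of the Factor with Extra Modules

We check that the factor in Theorem 1(a) must grow linearly with $p$ under the Small Set Expansion Hypothesis (SSEH). The hypothesis enters only through the following result.

**Fact 4** (Manurangsi [11], Lemma 4) *Assume SSEH. For every $\delta>0$, it is NP-hard to distinguish the following cases for a hypergraph. (Yes) The vertices have a bisection in which each side contains at least a fraction $1/2-\delta$ of the hyperedges. (No) Every set of at most half the vertices contains at most a fraction $\delta$ of the hyperedges.*

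**Lemma 7** *Assume SSEH and P ≠ NP. Fix $q\ge p\ge2$ and $1\le\rho<p$. No polynomial-time algorithm always returns a $q$-design with over-supply at most $\rho\,\omega_p+\zeta$.*

*Proof:* Choose a rational $\beta>0$ with $\rho(1/p+\beta)+\beta<1-5\beta$. We take $k$ large and then $\delta$ small. Index the rows and columns of $R$ by the $n$ different $k$-tuples of hyperedges. Put $r_{ij}=1$ if the tuples intersect in every coordinate, and $r_{ij}=0$ otherwise.

In the Yes case, all but a fraction $2k\delta$ of the tuples have each coordinate inside one side. Such a tuple has a type in $\{0,1\}^k$, and $R$ vanishes between different types. Divide the types into $p$ groups as evenly as possible. For each group, use an all-ones module on its tuples together with the tuples that have no type. This gives

$$f_p/n^2\le p\big(\lceil2^k/p\rceil(1/2+\delta)^k+2k\delta\big)^2\le1/p+\beta.$$

In the No case, any set of rows and any set of columns, each of density above $k\delta$, meet in an entry 1. For $k=1$, the two families would otherwise have disjoint vertex sets, one of which has at most half the vertices. For larger $k$, in each set the first coordinates whose fibers have density above $(k-1)\delta$ have density above $\delta$. Choose an intersecting pair of these and apply induction.

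Take a $q$-design of cost at most $n^2$ in the No case, and balance its modules. Each coordinate of $x_i$ and of $y_j$ then has mean at most 1. All but a fraction $\beta$ of the $x_i$ therefore lie in $[0,q/\beta]^q$, and likewise for the $y_j$. Cut this cube into $Q=Q(q,\beta)$ cells so that $x\cdot y$ varies by at most $\beta$ on each product of two cells. Discard the rows outside the cube, and those in cells holding at most a fraction $k\delta$ of the rows. Do the same for the columns.

If $Qk\delta\le\beta$, at least a fraction $1-2\beta$ of the rows and of the columns remains. Every remaining pair of cells contains an entry 1 of $R$, so every remaining entry of $XY$ is at least $1-\beta$. Hence every $q$-design in the No case costs at least $(1-5\beta)n^2$.

In the Yes case, the algorithm with $\zeta=\beta$ would return a design of cost at most $\rho f_p+\beta<(1-5\beta)n^2$. It would thus distinguish the two cases. ◇

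## References

1. Arora, S., Ge, R., Kannan, R. and Moitra, A. 2012. "Computing a Nonnegative Matrix Factorization - Provably", *STOC*. arXiv:1111.0952.
2. Ban, F., Bhattiprolu, V., Bringmann, K., Kolev, P., Lee, E. and Woodruff, D. P. 2019. "A PTAS for $\ell_p$-Low Rank Approximation", *SODA*. arXiv:1807.06101.
3. Basu, S., Pollack, R. and Roy, M.-F. 2006. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer.
4. Bhaskara, A., Mahabadi, S., Pittu, M. R., Vakilian, A. and Woodruff, D. P. 2025. "Guessing Efficiently for Constrained Subspace Approximation". arXiv:2504.20883.
5. Charnes, A. and Kirby, M. 1965. "Modular Design, Generalized Inverses, and Convex Programming", *Operations Research* **13**, 836-847.
6. Cohen, J. E. and Rothblum, U. G. 1993. "Nonnegative Ranks, Decompositions, and Factorizations of Nonnegative Matrices", *Linear Algebra and its Applications* **190**, 149-168.
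7. Evans, D. 1963. "Modular Design: A Special Case in Nonlinear Programming", *Operations Research* **11**, 637-647.
8. Evans, D. 1970. "A Note on Modular Design - A Special Case in Nonlinear Programming", *Operations Research* **18**, 562-564.
9. Feige, U. 1998. "A Threshold of ln n for Approximating Set Cover", *Journal of the ACM* **45**, 634-652.
10. Leplat, V., Nesterov, Y., Gillis, N. and Glineur, F. 2021. "Conic-Optimization Based Algorithms for Nonnegative Matrix Factorization". arXiv:2105.13646.
11. Manurangsi, P. 2017. "Inapproximability of Maximum Biclique Problems, Minimum k-Cut and Densest At-Least-k-Subgraph from the Small Set Expansion Hypothesis". arXiv:1705.03581.
12. Moitra, A. 2012. "A Singly-Exponential Time Algorithm for Computing Nonnegative Rank". arXiv:1205.0044.
13. Razenshteyn, I., Song, Z. and Woodruff, D. P. 2016. "Weighted Low Rank Approximations with Provable Guarantees", *STOC*.
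14. Seraghiti, G., Dubrulle, K., Vandaele, A. and Gillis, N. 2026. "Nonnegative Matrix Factorization in the Component-Wise L1 Norm for Sparse Data". arXiv:2603.29715.
15. Shaftel, T. L. and Thompson, G. L. 1983. "The Continuous Multiple-Modular Design Problem", *Naval Research Logistics Quarterly* **30**, 199-215.
16. Silverman, G. J. 1972. "Primal Decomposition of Mathematical Programs by Resource Allocation: II", *Operations Research* **20**.
17. Vandaele, A. 2026. "Strong NP-Hardness of Rank-2 Nonnegative Matrix Factorization". arXiv:2610.21874.
18. Vavasis, S. A. 2009. "On the Complexity of Nonnegative Matrix Factorization", *SIAM Journal on Optimization* **20**, 1364-1377.
19. Woodruff, D. P. and Yasuda, T. 2024. "Coresets for Multiple $\ell_p$ Regression", *ICML*. arXiv:2406.02432.
20. Zhu, W., Birge, J. R. and Zhang, R. Q. 2001. "Optimal Multiple Module Design - An Extended Simplex-like Method". Department of Industrial and Operations Engineering, University of Michigan.
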